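# RANGES OF SUMS, SKEW MULTIPLIERS AND SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The range of a sum of maximal monotone operators can be far smaller than the sum of their ranges, as happens when a skew linear map is added to its negative. We show that, in a reflexive space and under the usual constraint qualification, such cancellation accounts for the entire loss, up to closure. The closed range of $T_1+\dots+T_s$ is the intersection of the closures of the sets $\sum R(T_i-A_i)$, taken over skew linear maps $A_i$ with sum zero. One choice of these "skew multipliers" suffices in $R^n$ when the closed range contains no line, and in Hilbert space when all but one of the operators are Lipschitzian. A conjecture of McLinden follows, together with an exact formula for the closed domain of the conjugate of a sum of saddle functions in finite dimensions.

In $R^n$ we prove converses. McLinden's hypothesis is necessary for two operators, apart from a one-dimensional exception, and the Brezis–Haraux hypothesis is necessary up to relative boundaries. We also determine which sets can be the closed range of a sum when the closed ranges of the summands are prescribed, explicitly so for sets containing no line. The appendix shows that McLinden's formula for bounded ranges fails in every nonreflexive Banach space. It also shows that every product of two nonreflexive spaces carries a closed proper saddle function with no subgradient.

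## CONTENTS

Introduction
A Note to the Reader
§0: Preliminaries
§1: Skew Multipliers
§2: McLinden's Conjecture and Saddle Functions
§3: The Possible Ranges
§4: Two Converse Theorems
Appendix: Nonreflexive Spaces
References

## Introduction

Many existence questions for minimax problems and variational inequalities ask which vectors lie in the range of a sum of maximal monotone operators. Usually the ranges of the summands are known, and one would like to have

$$\operatorname{cl}R(T_1+\dots+T_s)=\operatorname{cl}\big(R(T_1)+\dots+R(T_s)\big).\tag{1}$$

Under a constraint qualification this is true for subdifferentials of convex functions. In his calculus of saddle functions, McLinden [10, §3] observed that it fails for the operators of $\langle x,y\rangle$ and $-\langle x,y\rangle$. Both are surjective, and their sum is zero. He proved (1) for operators arising from saddle functions under the condition

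$$w_i\in0^+\operatorname{cl}R(T_i)\ \text{ and }\ \textstyle\sum w_i=0\quad\Longrightarrow\quad w_1=\dots=w_s=0,\tag{R}$$

where $0^+$ denotes the recession cone. He conjectured that (R) suffices for arbitrary maximal monotone operators in finite dimensions.

The principal later result is due to Brezis and Haraux [5]. One form of their theorem gives (1), and the equality of the interiors, when the sum is maximal and each summand $T$ satisfies

$$\inf_{(x',v')\in T}\langle v-v',x-x'\rangle>-\infty\quad\text{for all }x\in D(T),\ v\in R(T).\tag{BH}$$

This covers the case of the conjecture in which the ranges are bounded. The theorem was extended to Banach spaces by Reich [14] and to composite mappings by Pennanen [13]. Simons [21] derives it from the relation between the range of an operator and the domain of its Fitzpatrick function. See also [1] for recession methods and [3] for a study of (BH). These results exclude a collapse of the range by hypothesis. Our aim is to describe the collapse when it does occur.

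The main result, proved in §1, is that McLinden's example contains the only mechanism. In a reflexive space, under Rockafellar's constraint qualification (Q) of §0,

$$\operatorname{cl}R\Big(\sum T_i\Big)=\bigcap\Big\{\operatorname{cl}\sum R(T_i-A_i)\ \Big|\ A_i\text{ skew linear},\ \sum A_i=0\Big\}.\tag{2}$$

The $A_i$ act like Lagrange multipliers: they leave the sum unchanged and allow its terms to be treated separately. Often a single choice serves for the whole range, so that

$$\operatorname{cl}R\Big(\sum T_i\Big)=\operatorname{cl}\sum R(T_i-A_i).\tag{3}$$

This is so in $R^n$ whenever the left side contains no line. It is also so in Hilbert space for the sum of any Lipschitzian monotone mapping and any maximal monotone operator. An example shows that the intersection is needed in general.

In §2 we deduce McLinden's conjecture and extend it, under (Q), to reflexive spaces. We also show that for saddle functions the multipliers can be taken to be bilinear functions.

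The next two sections concern $R^n$. In §3 we characterize the asymptotic data of a maximal monotone operator which enter into (2). This reduces to convex geometry the question of which closed ranges a sum can have when those of the summands are given. The answer is explicit for sets containing no line, and it depends on parity. For instance, under (Q) two surjective operators can have any nonempty compact convex set as the closed range of their sum when $n$ is even, and none when $n$ is odd. In §4 we find the exact condition on the ranges which forces (1). We also show that (BH), restricted to relative interiors, is necessary for an operator to satisfy (1) with every subdifferential allowed by (Q).

The appendix shows that reflexivity cannot be removed. The same construction shows that the reflexivity hypothesis in Rockafellar's maximality theorem for saddle functions [17] is necessary. To our knowledge this was not known.

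In infinite dimensions our range formulas concern closures only. We do not extend the assertion of Brezis and Haraux about interiors.

## A Note to the Reader

As in [10], a decimal number in parentheses, such as (23.4), refers to the theorem or corollary of that number in Rockafellar's *Convex Analysis* [16]. Terminology for saddle functions is also taken from that book. Whole numbers in parentheses refer to formulas of the present paper.

## §0. Preliminaries

Except in the appendix, $X$ is a real reflexive Banach space. Hilbert spaces, including $R^n$, are identified with their duals. An operator is identified with its graph in $X\times X^*$. Thus every subset $\Omega$ of $X\times X^*$ has a domain $D(\Omega)$ and a range $R(\Omega)$, and such subsets are added as multivalued mappings.

For a nonempty set $C$ we write $\sigma_C$ for its support function and $\operatorname{bar}C=\{\sigma_C<\infty\}$ for its barrier cone. If $C$ is closed and convex, then $0^+C$ is the polar of $\operatorname{bar}C$. In $R^n$ it follows that $\operatorname{bar}C$ spans the space if and only if $C$ contains no line.

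For $z=(x,v)$ and $\ell=(d,w)$ in $X\times X^*$ put

$$q(z)=\langle v,x\rangle,\qquad[z,\ell]=\langle v,d\rangle+\langle w,x\rangle .$$

Then $q(z+\ell)=q(z)+[z,\ell]+q(\ell)$, and $T$ is monotone when $q(z-z')\ge0$ for all $z,z'\in T$. We call $\ell$ *null* if $q(\ell)=0$. A continuous linear map $A:X\to X^*$ is *skew* if $\langle Ax,x\rangle=0$ for all $x$. The bijection $(x,v)\mapsto(x,v-Ax)$ then preserves $q$, so $T-A$ is maximal monotone whenever $T$ is.

We use the following facts about a maximal monotone operator $T$.

* The sets $\operatorname{cl}D(T)$ and $\operatorname{cl}R(T)$ are convex [19]. In $R^n$ their relative interiors lie in $D(T)$ and $R(T)$ [11], and are written $\operatorname{ri}D(T)$ and $\operatorname{ri}R(T)$.
* $T$ is locally bounded at interior points of $D(T)$ [15].
* In Hilbert space, a monotone operator $S$ is maximal if and only if $I+S$ is surjective [12].

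Maximal monotone operators $T_1,\dots,T_s$ are said to satisfy *condition* (Q) if

$$D(T_1)\cap\operatorname{int}D(T_2)\cap\dots\cap\operatorname{int}D(T_s)\ne\emptyset,\qquad\text{or}\qquad X=R^n\ \text{ and }\ \bigcap\operatorname{ri}D(T_i)\ne\emptyset .$$

In $R^n$ the first alternative implies the second. Under (Q) the sum is maximal monotone [18].

For a nonempty $\Omega\subset X\times X^*$ define

$$\rho_\Omega(\ell)=\sup\{[z,\ell]\mid z\in\Omega\}.$$

If $A$ is skew, then

$$\rho_\Omega(d,0)=\sigma_{R(\Omega)}(d),\qquad\rho_\Omega(0,w)=\sigma_{D(\Omega)}(w),\qquad\rho_\Omega(d,Ad)=\sigma_{R(\Omega-A)}(d).\tag{4}$$

All three arguments of $\rho_\Omega$ here are null. For monotone $T$ we also put

$$F(T)=\Big\{z\ \Big|\ \inf_{z'\in T}q(z-z')>-\infty\Big\}.$$

This is the effective domain of the Fitzpatrick function $z\mapsto\sup_{z'\in T}([z,z']-q(z'))$ of [7]. It is convex and contains $T$.

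The argument in the next lemma is familiar for vectors of the forms $(d,0)$ and $(0,w)$ (cf. [21]). We need it for all null vectors.

**LEMMA 0.1.** *Let $T$ be maximal monotone, and let $\ell=(d,w)$ satisfy $\rho_T(\ell)<\infty$. Then*

(a) $q(\ell)\le0$.

*If $\ell$ is null, then also*

(b) $[\ell,\ell']\le0$ *whenever $\rho_T(\ell')<\infty$, and in particular $w\in0^+\operatorname{cl}R(T)$;*

(c) $[z,\ell]\le\rho_T(\ell)$ *for every $z\in F(T)$.*

PROOF. Let $z\in F(T)$ and $c=\inf_{z'\in T}q(z-z')$. For $t\ge0$ and $z'\in T$,

$$q(z+t\ell-z')\ge c+t\big([z,\ell]-\rho_T(\ell)\big)+t^2q(\ell).\tag{5}$$

Suppose either that $q(\ell)>0$, or that $q(\ell)=0$ and $[z,\ell]>\rho_T(\ell)$. For large $t$ the right side of (5) is nonnegative, so $z+t\ell\in T$ by maximality. But $[z+t\ell,\ell]=[z,\ell]+2tq(\ell)$ exceeds $\rho_T(\ell)$ for large $t$. This contradiction proves (a) and (c).

For (b), the function $\rho_T$ is finite at $\ell+t\ell'$ for $t>0$. Hence (a) gives $t[\ell,\ell']+t^2q(\ell')\le0$. Divide by $t$ and let $t\downarrow0$. The choice $\ell'=(d',0)$ shows that $w$ belongs to the polar of $\operatorname{bar}R(T)$. ∎

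## §1. Skew Multipliers

Throughout this section $T_1,\dots,T_s$ are maximal monotone operators on $X$ satisfying (Q). We write

$$T=\sum T_i,\qquad C=\operatorname{cl}R(T),\qquad C_i=\operatorname{cl}R(T_i),\qquad\rho_i=\rho_{T_i}.$$

Let $\Gamma$ be the set of all $(d,w_1,\dots,w_s)$ such that $\sum w_i=0$ and $\rho_i(d,w_i)<\infty$ for every $i$. It is a convex cone containing the origin, so its linear span is $\Gamma-\Gamma$. The linear structure in our results comes from the following observation.

**LEMMA 1.1.** *Each element of $\Gamma$ satisfies $\langle w_i,d\rangle=0$ and $w_i\in0^+C_i$ for every $i$. Any two elements of $\Gamma-\Gamma$ satisfy*

$$\langle w_i,d'\rangle+\langle w_i',d\rangle=0\quad\text{for every }i.\tag{6}$$

PROOF. The numbers $\langle w_i,d\rangle$ are nonpositive by Lemma 0.1(a), and they add up to zero. Hence they vanish, and Lemma 0.1(b) gives $w_i\in0^+C_i$. Applying this to two elements of $\Gamma$ and to their sum, we get (6) on $\Gamma$. It extends to the span by bilinearity. ∎

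**THEOREM 1.2.** *Assume* (Q). *For every $d\in X$,*

$$\sigma_C(d)=\min\Big\{\sum\rho_i(d,w_i)\ \Big|\ \sum w_i=0\Big\}.\tag{7}$$

PROOF. If $v_i\in T_ix$ and $\sum w_i=0$, then $\langle\sum v_i,d\rangle=\sum[(x,v_i),(d,w_i)]$. So $\sigma_C(d)$ is at most each sum in (7). It remains to attain the value $\alpha=\sigma_C(d)$ when it is finite.

Define a concave function on $X^{s-1}$ by

$$p(u_2,\dots,u_s)=\sup\Big\{\sum\langle v_i,d\rangle\ \Big|\ (x_i,v_i)\in\operatorname{conv}T_i\text{ for all }i,\ \ x_i-x_1=u_i\text{ for }i\ge2\Big\}.$$

Suppose $(x,v_i)\in\operatorname{conv}T_i\subset F(T_i)$ for every $i$. For $v_i'\in T_ix'$ we have

$$\Big\langle\sum v_i-\sum v_i',\,x-x'\Big\rangle=\sum\langle v_i-v_i',x-x'\rangle,$$

and the right side is bounded below independently of $x'$ and the $v_i'$. Thus $(x,\sum v_i)\in F(T)$. Since $T$ is maximal, Lemma 0.1(c) with $\ell=(d,0)$ gives $\langle\sum v_i,d\rangle\le\alpha$. Hence $p(0)\le\alpha$. Also $p(0)>-\infty$, because the domains meet.

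In the first case of (Q), local boundedness of $T_2,\dots,T_s$ shows that $p$ is bounded below near $0$. Being finite at $0$, it is then proper and continuous at $0$. In the second case, $0\in\operatorname{ri}(\operatorname{dom}p)$ by (6.6), and (7.2) and (23.4) apply. In either case $p$ has a supergradient $(-w_2,\dots,-w_s)$ at $0$. With $w_1=-(w_2+\dots+w_s)$, the supergradient inequality yields

$$\sum\big(\langle v_i,d\rangle+\langle w_i,x_i\rangle\big)\le\alpha\quad\text{for all }(x_i,v_i)\in T_i .$$

Therefore $\sum\rho_i(d,w_i)\le\alpha$. ∎

**THEOREM 1.3.** *Assume* (Q). *Then formula* (2) *holds. It suffices to use maps $A_i$ of rank at most two.*

PROOF. If $\sum A_i=0$, then $T=\sum(T_i-A_i)$. Hence $C$ lies in every set on the right of (2).

Let $y\notin C$. Since $C$ is closed and convex, there is a $d\ne0$ with $\langle y,d\rangle>\sigma_C(d)$. Take $w_i$ attaining the minimum in (7), choose $e\in X^*$ with $\langle e,d\rangle=1$, and put

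$$A_ix=\langle e,x\rangle w_i-\langle w_i,x\rangle e.\tag{8}$$

These maps are skew and have sum zero. Lemma 1.1 gives $A_id=w_i$. By (4), the support function of $\sum R(T_i-A_i)$ at $d$ equals $\sum\rho_i(d,w_i)=\sigma_C(d)$. So $y$ is not in the closure of that set. ∎

We now give two cases in which one choice of multipliers is enough.

**THEOREM 1.4.** *Assume* (Q) *and one of the following conditions:*

(a) $\operatorname{bar}C$ *spans $X$ (in $R^n$, this says that $C$ contains no line);*

(b) *$X$ is a Hilbert space, and $T_2,\dots,T_s$ are Lipschitzian mappings defined on all of $X$.*

*Then there are skew maps $A_i$ with $\sum A_i=0$ for which* (3) *holds, and such that $w_i=A_id$ for every $(d,w_1,\dots,w_s)\in\Gamma$. In case* (a) *they are the only skew maps with sum zero satisfying* (3).

PROOF. We first find skew maps with sum zero such that $w_i=A_id$ on $\Gamma$. By Theorem 1.2, the first components of the elements of $\Gamma$ make up $\operatorname{bar}C$.

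Assume (a). Then every $d\in X$ is the first component of an element of $\Gamma-\Gamma$. By (6), an element with $d=0$ has all $w_i=0$. So $\Gamma-\Gamma$ is the graph of a linear map $(A_1,\dots,A_s)$ defined on $X$, and $\sum A_i=0$. Formula (6) says that $\langle A_id,d'\rangle=-\langle A_id',d\rangle$. Hence each $A_i$ has closed graph, and is continuous and skew.

Assume (b), and let $\Lambda>0$ be a common Lipschitz constant. Fix an element of $\Gamma$ and an index $i\ge2$. Put $r_t=T_i0+tw_i-T_i(td)$. Apply (5) with

$$z=(0,T_i0),\qquad\ell=(d,w_i),\qquad z'=(x',T_ix'),\qquad x'=td+\frac{r_t}{2\Lambda}.$$

For a constant $\gamma$ independent of $t$ we obtain

$$-\gamma t\le\Big\langle r_t+T_i(td)-T_ix',\,-\frac{r_t}{2\Lambda}\Big\rangle\le-\frac{|r_t|^2}{4\Lambda}.$$

Thus $w_i=\lim_{t\to\infty}T_i(td)/t$. It follows that $|w_i|\le\Lambda|d|$ on $\Gamma-\Gamma$ for $i\ge2$. So $\Gamma-\Gamma$ is the graph of a bounded linear map $(B_1,\dots,B_s)$ on a subspace, with $\sum B_i=0$. Extend this map by continuity to the closure of the subspace, and let $P$ be the orthogonal projection onto that closure. Define

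$$A_i=B_iP-(B_iP)^*(I-P).$$

Then $A_i$ extends $B_i$, the sum of the $A_i$ is zero, and $\langle A_ix,x\rangle=\langle B_iPx,Px\rangle=0$ by (6).

In both cases the closed convex set $\operatorname{cl}\sum R(T_i-A_i)$ contains $C$ and has support function $\sum\rho_i(d,A_id)$. For $d\in\operatorname{bar}C$ the minimizer in (7) is $w_i=A_id$, so this function equals $\sigma_C(d)$. For other $d$ both are infinite. This proves (3).

Finally, suppose that skew maps $A_i'$ with sum zero also satisfy (3). Then $(d,A_1'd,\dots,A_s'd)\in\Gamma$ for $d\in\operatorname{bar}C$. Thus $A_i'=A_i$ on $\operatorname{bar}C$, and in case (a) on all of $X$. ∎

**COROLLARY 1.4.1.** *Assume* (Q). *If $\sum T_i$ has bounded range, then each $T_i$ is the sum of a skew map and a maximal monotone operator with bounded range.*

PROOF. Case (a) applies, and a bounded sum of nonempty sets has bounded summands. ∎

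In $R^n$, formula (3) gives actual solvability, because $\operatorname{ri}C\subset R(T)$. The following example shows that (3) cannot always replace (2).

**EXAMPLE 1.5.** For $x\in R$ and $y\in R^2_+$ let

$$K_1(x,y)=-\tfrac12y_1(x-1)^2,\qquad K_2(x,y)=-\tfrac12y_2(x+1)^2,$$

and let both functions be $+\infty$ for $y\notin R^2_+$. They are closed, proper and concave-convex. Their operators $T_i=\{((x,y),(-x^*,y^*))\mid(x^*,y^*)\in\partial K_i(x,y)\}$ on $R^3$ satisfy (Q). For $d=(0,a,b)$ with $a,b>0$,

$$\sigma_C(d)=\max_x\big\{-\tfrac12a(x-1)^2-\tfrac12b(x+1)^2\big\}=-\frac{2ab}{a+b}.$$

Let $\omega$ be the first coordinate of $w$. Letting $y\to0$ in the suprema defining $\rho_1$ and $\rho_2$, we find

$$\rho_1(d,w)+\rho_2(d,-w)\ge2\omega+\frac{\omega^2}{2a}+\frac{\omega^2}{2b}.$$

The right side exceeds $\sigma_C(d)$ unless $\omega=-2ab/(a+b)$. This is not a linear function of $d$, so no skew maps with sum zero satisfy (3).

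## §2. McLinden's Conjecture and Saddle Functions

Lemma 1.1 places the vectors $w_i$ in the recession cones of the ranges. Condition (R) therefore makes them vanish.

**THEOREM 2.1.** *Let $T_1,\dots,T_s$ be maximal monotone operators on a reflexive space satisfying* (R) *and* (Q). *Then* (1) *holds. In $R^n$, condition* (R) *alone implies that $\sum T_i$ is maximal monotone and*

$$\operatorname{cl}R\Big(\sum T_i\Big)=\sum\operatorname{cl}R(T_i).$$

PROOF. By (R) and Lemma 1.1, every element of $\Gamma$ has all $w_i=0$. So (7) becomes $\sigma_C=\sum\sigma_{C_i}$, which is (1).

Let $X=R^n$, and suppose that (Q) fails. By (11.3), the product of the sets $\operatorname{cl}D(T_i)$ can be separated from the diagonal. This gives vectors $w_i$, not all zero, with $\sum w_i=0$ and $\rho_i(0,w_i)<\infty$. Lemma 0.1(b) then contradicts (R). Hence (Q) holds. The set $\sum C_i$ is closed by (R) and (9.1.1). ∎

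The second assertion is the conjecture of [10, §3].

For a closed proper concave-convex function $K$ on $R^m\times R^n$, let

$$T_K(x,y)=\{(-x^*,y^*)\mid(x^*,y^*)\in\partial K(x,y)\}.$$

This operator is maximal monotone by (37.5.2). By (37.4) and (37.5), $\operatorname{ri}D(T_K)=\operatorname{ri}(\operatorname{dom}K)$, and $\operatorname{cl}R(T_K)$ is the product set $\operatorname{cl}(\operatorname{dom}K^*)$ with the sign of its first factor reversed. The operators of the bilinear functions are exactly the skew maps which send each of the two factors of $R^m\times R^n$ into the other.

**THEOREM 2.2.** *Let $K_1,\dots,K_s$ be closed proper concave-convex functions on $R^m\times R^n$ with $\bigcap\operatorname{ri}(\operatorname{dom}K_i)\ne\emptyset$. Let $K$ belong to McLinden's sum $[K_1]+\dots+[K_s]$ of their equivalence classes. Then*

$$\operatorname{cl}(\operatorname{dom}K^*)=\bigcap\Big\{\operatorname{cl}\sum\operatorname{dom}(K_i-B_i)^*\ \Big|\ B_i\text{ bilinear},\ \sum B_i=0\Big\}.$$

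*If the left side contains no line, it equals one of the sets on the right.*

PROOF. Put $T_i=T_{K_i}$. By [10, Theorems 3.2 and 3.9], $K$ is closed and proper and $T_K=\sum T_i$. We must show that the multipliers of §1 can be chosen to interchange the factors.

Fix $i$. For a point $z_\alpha=((x_\alpha,y_\alpha),(-x_\alpha^*,y_\alpha^*))$ of $T_i$ put

$$f_\alpha=\langle y_\alpha^*,y_\alpha\rangle-K_i(x_\alpha,y_\alpha),\qquad g_\alpha=K_i(x_\alpha,y_\alpha)-\langle x_\alpha^*,x_\alpha\rangle,$$

so that $f_\alpha+g_\alpha=q(z_\alpha)$. For two such points, the subgradient inequalities bounding $K_i(x_\alpha,y_\beta)$ from below and from above give

$$\langle y_\alpha^*,y_\beta\rangle-\langle x_\beta^*,x_\alpha\rangle\le f_\alpha+g_\beta .$$

Consider the mixed point $z_{\alpha\beta}=((x_\alpha,y_\beta),(-x_\beta^*,y_\alpha^*))$. For any third point $z_\gamma$ of $T_i$, add the inequalities for the pairs $(\alpha,\gamma)$ and $(\gamma,\beta)$. The result is $[z_{\alpha\beta},z_\gamma]-q(z_\gamma)\le f_\alpha+g_\beta$. Hence $z_{\alpha\beta}\in F(T_i)$.

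Now let $d=(0,\eta)\in\operatorname{bar}C$, and let $w_i=(a_i,b_i)$ attain the minimum in (7). Take $z_\beta$ over a point $(x_0,y_0)$ common to all the domains, and let $z_\alpha$ vary. Lemma 0.1(c) gives

$$\rho_i(d,(a_i,0))+\langle b_i,y_0\rangle\le\rho_i(d,w_i).$$

Summing over $i$ shows that the vectors $(a_i,0)$ also attain the minimum. Likewise, for $d=(\xi,0)$ there is a minimizer of the form $(0,b_i)$; here one fixes $z_\alpha$ and varies $z_\beta$.

Because $C$ is a product set, any point outside it is separated from it by a vector $d$ of one of these two forms. With the minimizers just found and $e=d/|d|^2$, the maps (8) interchange the factors. This proves the formula.

If $C$ contains no line, the vectors of these two forms in $\operatorname{bar}C$ span the respective factors. So the maps $A_i$ of Theorem 1.4 interchange the factors as well. ∎

## §3. The Possible Ranges

In this section and the next, $X=R^n$. Only the values of $\rho_i$ at null vectors matter in (7), and we now characterize the functions that arise in this way. Support functions restricted to null directions play a similar part in the theory of spacelike hypersurfaces of Minkowski space; see [4].

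Call a nonempty closed convex set $\Omega\subset R^n\times R^n$ *admissible* if

$$[\ell,\ell']\le0\quad\text{whenever }\rho_\Omega(\ell)<\infty\text{ and }\rho_\Omega(\ell')<\infty .$$

There is a convenient test. Suppose that a nonempty set $\Omega$ is defined by inequalities $[z,\ell_j]\le c_j$, where $[\ell_j,\ell_k]\le0$ for all $j$ and $k$. Its recession cone is the polar of the $\ell_j$ with respect to $[\cdot,\cdot]$. So $\{\rho_\Omega<\infty\}$ lies in the closed convex cone which they generate, and $\Omega$ is admissible.

We say that $\Omega$ *matches* $T$ if $T\subset\Omega$ and $\rho_T(\ell)=\rho_\Omega(\ell)$ for every null $\ell$.

**THEOREM 3.1.** (a) *If $T$ is maximal monotone on $R^n$, then*

$$\operatorname{cl}F(T)=\{z\mid[z,\ell]\le\rho_T(\ell)\text{ for every null }\ell\}.$$

*This set is admissible and matches $T$.*

(b) *Every admissible set matches some maximal monotone operator on $R^n$.*

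PROOF. (a) Denote the set on the right by $\hat T$. It clearly matches $T$. It is admissible by Lemma 0.1(b) and the test above, and it contains $\operatorname{cl}F(T)$ by Lemma 0.1(c).

Let $N$ be the set of null vectors $\ell$ for which $[\cdot,\ell]$ is constant on $T$. By Lemma 0.1(b), $[\ell,\ell']=0$ for $\ell,\ell'\in N$, so $N$ is a subspace. For $\ell\in N$ the function $[\cdot,\ell]$ is constant on $\hat T$. Hence

$$q(z'+\ell-z'')=q(z'-z'')\quad\text{for }z',z''\in\hat T,\ \ell\in N.\tag{9}$$

By maximality, $T$ is invariant under translation by $N$.

Let $z\in\hat T$, $z_0\in\operatorname{ri}F(T)$ and $0<\lambda<1$. It is enough to show that $\bar z=(1-\lambda)z_0+\lambda z$ belongs to $F(T)$. If it does not, there are $z_k\in T$ with $q(z_k-\bar z)\to-\infty$. By (9) we may take each $z_k$ orthogonal to $N$ in the Euclidean sense. Then $|z_k|\to\infty$, and along a subsequence $z_k/|z_k|$ tends to a vector $\ell\notin N$.

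For each $z'\in F(T)$ the numbers $q(z_k-z')$ are bounded below, while $q(z_k-\bar z)$ is eventually negative. Dividing both by $|z_k|^2$ shows that $\ell$ is null. Their difference is $[z_k,\bar z-z']+q(z')-q(\bar z)$, and dividing it by $|z_k|$ shows that $[z',\ell]\le[\bar z,\ell]$. Hence

$$\rho_T(\ell)\le[\bar z,\ell]<\infty .$$

On the other hand, $[z,\ell]\le\rho_T(\ell)$. Moreover $[z_0,\ell]<\rho_T(\ell)$, because $[\cdot,\ell]$ is nonconstant on $F(T)$ and at most $\rho_T(\ell)$ there. Thus $[\bar z,\ell]<\rho_T(\ell)$, a contradiction.

(b) The following construction is an explicit form of the averaging method of Bauschke and Wang [2], applied to an indicator function and its conjugate.

Let $\Omega$ be admissible, and write $S(x,v)=(v,x)$. For $b\in R^n$, let $\omega_b$ be the Euclidean projection of $(b,b)$ onto $\Omega$, and put $\ell_b=(b,b)-S\omega_b$. The projection inequality reads

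$$[\omega_b-z,\ell_b]\ge0\quad\text{for all }z\in\Omega.\tag{10}$$

Also $\omega_b-\ell_b$ has the form $(a_b,a_b)$. Define

$$T=\{\omega_b+\ell_b\mid b\in R^n\}.$$

The identity $q(\omega+\ell)=q(\omega-\ell)+2[\omega,\ell]$ and (10) give

$$q(\omega_b+\ell_b-\omega_{b'}-\ell_{b'})=|a_b-a_{b'}|^2+2[\omega_b-\omega_{b'},\ell_b-\ell_{b'}]\ge0 .$$

So $T$ is monotone. The two components of $\omega_b+\ell_b$ add up to $2b$, so $I+T$ is surjective and $T$ is maximal.

By (10), $\rho_\Omega(\ell_b)<\infty$. Admissibility then gives $\ell_b\in0^+\Omega$, and therefore $T\subset\Omega$. For $z=(x,v)\in\Omega$, the same identity yields

$$q(\omega_b+\ell_b-z)\ge\langle a_b-v,a_b-x\rangle\ge-\tfrac14|x-v|^2 .$$

Thus $\Omega\subset F(T)$, and Lemma 0.1(c) shows that $\Omega$ matches $T$. ∎

**LEMMA 3.2.** *Let admissible sets $\Omega_i$ match maximal monotone operators $T_i$ on $R^n$. Then $\operatorname{ri}D(\Omega_i)=\operatorname{ri}D(T_i)$, and $\operatorname{cl}R(\Omega_i-A)=\operatorname{cl}R(T_i-A)$ for every skew $A$. If* (Q) *holds, then also $\operatorname{cl}R(\sum\Omega_i)=\operatorname{cl}R(\sum T_i)$.*

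PROOF. The first two assertions follow from (4). For the last, let $d\in\operatorname{bar}C$ and let $w_i$ attain the minimum in (7). The vectors $(d,w_i)$ are null. So for $(x,v_i)\in\Omega_i$,

$$\Big\langle\sum v_i,d\Big\rangle\le\sum\rho_{\Omega_i}(d,w_i)=\sum\rho_i(d,w_i)=\sigma_C(d).$$

Hence $R(\sum\Omega_i)\subset C$. The other inclusion follows from $T_i\subset\Omega_i$. ∎

Fix nonempty closed convex sets $C_1,\dots,C_s$ in $R^n$. Call a set $C$ *attainable* if $C=\operatorname{cl}R(\sum T_i)$ for some maximal monotone operators satisfying (Q) and $\operatorname{cl}R(T_i)=C_i$.

**THEOREM 3.3.** *A set $C\subset R^n$ is attainable if and only if $C=\operatorname{cl}R(\sum\Omega_i)$ for admissible sets $\Omega_i$ with $\operatorname{cl}R(\Omega_i)=C_i$ and $\bigcap\operatorname{ri}D(\Omega_i)\ne\emptyset$.*

*A closed convex set $C$ containing no line is attainable if and only if $C=\operatorname{cl}\sum E_i$, where the $E_i$ are nonempty closed convex sets for which there are skew maps $A_i$ with $\sum A_i=0$ and, for every $i$,*

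(a) $\operatorname{ri}C_i\cap\operatorname{ri}E_i\ne\emptyset$;

(b) $\sigma_{C_i}=\sigma_{E_i}$ *on* $\ker A_i$;

(c) $A_i(\operatorname{bar}E_i)\subset0^+C_i$.

PROOF. The first assertion is immediate from Theorem 3.1 and Lemma 3.2.

Suppose that $C$ is attainable and contains no line. After a common translation of the argument we may assume $0\in\operatorname{ri}D(T_i)$ for all $i$. Take $A_i$ from Theorem 1.4, and put $E_i=\operatorname{cl}R(T_i-A_i)$. Then $C=\operatorname{cl}\sum E_i$. Condition (b) follows from (4), and (c) from (4) and Lemma 0.1(b). By (6.6), the relative interior of $\operatorname{conv}T_i$ contains a point $(0,v)$. Applying (6.6) to the maps $(x,v)\mapsto v$ and $(x,v)\mapsto v-A_ix$ gives $v\in\operatorname{ri}C_i\cap\operatorname{ri}E_i$.

Conversely, given $E_i$ and $A_i$, put

$$\Omega_i=\{(x,v)\mid v\in C_i,\ v-A_ix\in E_i\}.$$

By (a), (6.7) and (6.6), this set is nonempty and $0\in\operatorname{ri}D(\Omega_i)$. It is defined by inequalities with normals $(d,0)$, $d\in\operatorname{bar}C_i$, and $(d,A_id)$, $d\in\operatorname{bar}E_i$. Two normals of the same kind have bracket zero. Two of different kinds have nonpositive bracket by (c). So $\Omega_i$ is admissible.

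By (b), the convex sets $C_i+R(A_i)$ and $E_i+R(A_i)$ have the same closure, and hence the same relative interior. It follows that

$$R(\Omega_i)=C_i\cap(E_i+R(A_i))\supset\operatorname{ri}C_i,\qquad R(\Omega_i-A_i)=E_i\cap(C_i+R(A_i))\supset\operatorname{ri}E_i .$$

Let $T_i$ be a maximal monotone operator matched by $\Omega_i$. Then (Q) holds, $\operatorname{cl}R(T_i)=C_i$, and $\operatorname{cl}R(T_i-A_i)=E_i$.

The closed range of $\sum T_i$ lies in $C$, so Theorem 1.4(a) applies. For $d\in\operatorname{bar}C=\bigcap\operatorname{bar}E_i$ we have $(d,A_1d,\dots,A_sd)\in\Gamma$, and these vectors $d$ span $R^n$. The multipliers of Theorem 1.4 are therefore the given $A_i$. Formula (3) now shows that the closed range is $C$. ∎

**COROLLARY 3.3.1.** *Let $C\subset R^n$ be a nonempty closed convex set containing no line. Then $C$ is the closed range of a sum of two surjective maximal monotone operators satisfying* (Q) *if and only if either $n$ is even or some linear function is unbounded both above and below on $C$.*

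PROOF. Take $C_1=C_2=R^n$. Conditions (a) and (c) hold automatically, and (b) says that $\sigma_{E_i}(d)=\infty$ for every nonzero $d\in\ker A_i$. If $n$ is odd, such a $d$ exists, and then $\sigma_C(\pm d)=\infty$.

Conversely, take $E_1=E_2=\frac12C$ and $A_2=-A_1$. If $n$ is even, let $A_1$ be invertible. If $n$ is odd, let its kernel be spanned by a vector $d$ with $\sigma_C(\pm d)=\infty$. ∎

## §4. Two Converse Theorems

McLinden's hypothesis refers only to the closed ranges of the summands. The next theorem gives the weakest hypothesis of that kind.

**THEOREM 4.1.** *Let $C_1,\dots,C_s$ be nonempty closed convex sets in $R^n$. Formula* (1) *fails for some maximal monotone operators satisfying* (Q) *and $\operatorname{cl}R(T_i)=C_i$ if and only if there are vectors $d,w_1,\dots,w_s$ such that*

(a) $\sum w_i=0$, *and $w_i\in0^+C_i$ and $\langle w_i,d\rangle=0$ for every $i$;*

(b) $\sigma_{C_i}(d)<\infty$ *for every $i$ with $w_i=0$;*

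(c) $\langle\cdot,d\rangle$ *is nonconstant on $C_i$ for some $i$ with $w_i\ne0$.*

PROOF. Suppose that (1) fails. Then $\sigma_C(d)<\sum\sigma_{C_i}(d)$ for some $d$. A minimizer in (7) satisfies (a) by Lemma 1.1, and (b) by (4). Let $x_0$ be common to the domains. If (c) were false, we would have

$$\rho_i(d,w_i)\ge\sigma_{C_i}(d)+\langle w_i,x_0\rangle\tag{11}$$

for every $i$. Summing would contradict the choice of $d$.

Conversely, assume (a), (b) and (c). Choose $v_i\in\operatorname{ri}C_i$ and $\varepsilon>0$. If $w_i=0$, let $\Omega_i=R^n\times C_i$. Otherwise let

$$\Omega_i=\{(x,v)\mid v\in C_i,\ \langle v-v_i,d\rangle+\langle w_i,x\rangle\le\varepsilon\}.$$

These sets are admissible by (a) and the test of §3. Also $R(\Omega_i)=C_i$ and $(0,v_i)\in\operatorname{ri}\Omega_i$. Theorem 3.1 and Lemma 3.2 provide matching operators $T_i$ which satisfy (Q) and have the prescribed closed ranges. For these operators, (7) gives

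$$\sigma_C(d)\le\sum_{w_i=0}\sigma_{C_i}(d)+\sum_{w_i\ne0}\big(\langle v_i,d\rangle+\varepsilon\big).$$

The right side is finite by (b). For the index in (c) we have $\langle v_i,d\rangle<\sigma_{C_i}(d)$. So for small $\varepsilon$ the right side is less than $\sum\sigma_{C_i}(d)$, and (1) fails. ∎

**COROLLARY 4.1.1.** *Let $C_1,C_2\subset R^n$ be nonempty closed convex sets with $\dim(C_1+C_2)\ge2$. Formula* (1) *holds for all pairs of maximal monotone operators which satisfy* (Q) *and have these closed ranges if and only if*

$$0^+C_1\cap(-0^+C_2)=\{0\},$$

*that is, if and only if* (R) *holds. If $\dim(C_1+C_2)\le1$, the formula holds for all such pairs.*

PROOF. For $s=2$, Theorem 4.1 asks for a nonzero $w\in0^+C_1\cap(-0^+C_2)$ and a vector $d\perp w$ such that $\langle\cdot,d\rangle$ is nonconstant on $C_1+C_2$. Any such $w$ is parallel to the affine hull of $C_1+C_2$. Hence $d$ exists exactly when that hull has dimension at least two. ∎

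The Brezis–Haraux hypothesis refers instead to each operator separately. It too is essentially the weakest of its kind. Recall that subdifferentials of closed proper convex functions satisfy (BH) [5].

**THEOREM 4.2.** *For a maximal monotone operator $T$ on $R^n$, the following conditions are equivalent:*

(a) $\operatorname{ri}D(T)\times\operatorname{ri}R(T)\subset F(T)$, *that is,* (BH) *holds on the relative interiors;*

(b) *formula* (1) *holds for $T+S$ whenever $S$ is maximal monotone, $S$ satisfies* (a), *and the pair satisfies* (Q);

(c) *formula* (1) *holds for $T+S$ whenever $S$ is the normal cone mapping of a hyperplane which meets $\operatorname{ri}D(T)$.*

PROOF. Suppose that $T$ and $S$ satisfy (a), and let $x_0\in\operatorname{ri}D(T)\cap\operatorname{ri}D(S)$. Lemma 0.1(c) gives (11) for both operators at every null vector. By Lemma 1.1 and (7), formula (1) follows. Thus (a) implies (b), and (b) includes (c).

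Assume (c). Let $x\in\operatorname{ri}D(T)$ and $v\in R(T)$, and let $(d,w)$ be null with $w\ne0$. Take for $S$ the normal cone mapping of the hyperplane through $x$ orthogonal to $w$. Then $0\in R(S)$ and $\rho_S(d,-w)=-\langle w,x\rangle$. By (c), $v\in\operatorname{cl}R(T+S)$, so (7) gives

$$\langle v,d\rangle+\langle w,x\rangle\le\rho_T(d,w).$$

For $w=0$ this inequality is trivial. Theorem 3.1(a) therefore shows that

$$\operatorname{cl}D(T)\times\operatorname{cl}R(T)\subset\operatorname{cl}F(T).$$

The opposite inclusion follows from Lemma 0.1(c), applied to the vectors $(d,0)$ and $(0,w)$. Taking relative interiors gives (a). ∎

## Appendix: Nonreflexive Spaces

Outside reflexive spaces, (Q) need not make a sum maximal [22]. We show here that the range formula already fails for operators with bounded ranges, and that the subdifferential of a saddle function can be empty. Closures are taken in the norm topology. Both examples use the game in which the larger integer wins. Its matrix $\operatorname{sgn}(i-j)$ is, up to sign, the operator on $\ell^1$ studied by Gossez [8].

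We need two known results.

* By a theorem of James [9], a nonreflexive Banach space $X$ contains vectors $x_1,x_2,\dots$ of norm at most $1$ for which there are functionals $f_1,f_2,\dots$ of norm at most $2$ with
$$\langle f_j,x_i\rangle=1\ \text{ if }j\le i,\qquad\langle f_j,x_i\rangle=0\ \text{ if }j>i.\tag{12}$$
* By the theorem of Debrunner and Flor [6], if $W$ is a closed ball in $X^*$, $M\subset X\times W$ is monotone and $x\in X$, then $M\cup\{(x,v)\}$ is monotone for some $v\in W$.

**THEOREM A.1.** *A real Banach space $X$ is reflexive if and only if* (1) *holds for every pair of maximal monotone operators from $X$ to $X^*$ with bounded ranges.*

PROOF. A maximal monotone operator with bounded range has domain $X$, by the Debrunner–Flor theorem. So in a reflexive space both (Q) and (R) hold, and Theorem 2.1 applies. This direction is also a case of the Brezis–Haraux theory.

Let $X$ be nonreflexive, and put $g_j=f_j+f_{j+1}-f_1$. Then $\|g_j\|\le6$ and $\langle g_j,x_i\rangle=\operatorname{sgn}(i-j)$. Hence the pairs $(x_j,-g_j)$ form a monotone set. Let $W$ be the ball of radius $6$ about the origin, and extend this set to a monotone set $T_1$ which is maximal within $X\times W$. Then $D(T_1)=X$. If $(x,v)$ is monotonically related to $T_1$, testing at $x+u$ gives $\langle v,u\rangle\le6\|u\|$ for every $u$. So $v\in W$ and $(x,v)\in T_1$. Thus $T_1$ is maximal monotone.

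Let $H=\operatorname{conv}\{x_1,x_2,\dots\}$, and let $T_2$ be the subdifferential of $7\operatorname{dist}(\cdot,H)$. It is maximal monotone [20] and has bounded range. The functional $g_1$ attains its maximum over $H$ at $x_2$, so $g_1\in T_2x_2$. Since $-g_1\in T_1x_1$, we have $0\in R(T_1)+R(T_2)$.

Now let $v_1\in T_1x$ and $v_2\in T_2x$, and put $r=\operatorname{dist}(x,H)$. For every $j$,

$$\langle v_1,x-x_j\rangle\ge-\langle g_j,x\rangle,\qquad\langle v_2,x-x_j\rangle\ge7r .$$

Choose $y\in H$ with $\|x-y\|\le r+\varepsilon$. For large $j$ we have $\langle g_j,y\rangle=-1$. Therefore

$$\|v_1+v_2\|\,(r+\varepsilon+2)\ge1-6(r+\varepsilon)+7r .$$

Letting $\varepsilon\downarrow0$ gives $\|v_1+v_2\|\ge(r+1)/(r+2)\ge\frac12$. So $0\notin\operatorname{cl}R(T_1+T_2)$. ∎

The subdifferential of a closed proper convex function is maximal monotone on every Banach space [20]. For a closed proper saddle function on $X\times Y$, Rockafellar [17] proved that $T_K$ is maximal monotone when at least one of $X$ and $Y$ is reflexive. This hypothesis cannot be weakened.

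**THEOREM A.2.** *Let $X$ and $Y$ be nonreflexive real Banach spaces. There is a closed proper concave-convex function $K$ on $X\times Y$ which has no subgradient at any point. Its effective domain is a product of closed bounded convex sets, on which $K$ is bounded, continuous and affine in each variable. Consequently, for real Banach spaces $X$ and $Y$, the operator $T_K$ is maximal monotone for every closed proper $K$ if and only if $X$ or $Y$ is reflexive.*

PROOF. Define $U:\ell^1\to X$ by $U\lambda=\sum\lambda_ix_i$, and define $V:\ell^1\to Y$ in the same way. By (12), $\langle f_j,U\lambda\rangle=\sum_{i\ge j}\lambda_i$, so $U$ is injective.

Suppose that $\lambda^k\ge0$ and $U\lambda^k\to x$. The tail sums of $\lambda^k$ converge to $\langle f_j,x\rangle$ uniformly in $j$. These limits therefore decrease to zero, and they are the tail sums of some $\lambda\ge0$ in $\ell^1$. The coordinates and the total mass of $\lambda^k$ converge to those of $\lambda$, so $\lambda^k\to\lambda$ in $\ell^1$. Thus $U$, and likewise $V$, maps each closed subset of the positive cone homeomorphically onto a closed set.

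Partition the positive integers into infinite sets $I_1,I_2,\dots$, and let

$$\Delta=\Big\{\lambda\ge0\ \Big|\ \sum_{i\in I_n}\lambda_i=4^{-n}\text{ for every }n\Big\}.$$

For $\lambda,\mu\in\Delta$ define

$$K(U\lambda,V\mu)=\sum_{n=1}^\infty8^n\sum_{i,j\in I_n}\operatorname{sgn}(i-j)\,\lambda_i\mu_j .$$

The $n$-th term is at most $2^{-n}$ in absolute value. So $K$ is bounded, continuous and biaffine on the product of the closed bounded convex sets $U\Delta$ and $V\Delta$.

Put $K(x,y)=+\infty$ if $x\in U\Delta$ and $y\notin V\Delta$, and $K(x,y)=-\infty$ if $x\notin U\Delta$. The concave closure of $K$ differs from $K$ only where both $x\notin U\Delta$ and $y\notin V\Delta$, and its convex closure is $K$ again. Hence $K$ is closed and proper. It has no subgradient outside its effective domain.

Suppose that $(x^*,y^*)\in\partial K(U\lambda,V\mu)$. Fix $n$ and $k\in I_n$. Obtain $\lambda'$ and $\mu'$ from $\lambda$ and $\mu$ by moving all their mass in $I_n$ to the index $k$. The two subgradient inequalities give

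$$K(U\lambda',V\mu)-K(U\lambda,V\mu')\le2\cdot4^{-n}\big(\|x^*\|+\|y^*\|\big).$$

As $k\to\infty$ in $I_n$, the left side tends to $2\cdot2^{-n}$. Hence $\|x^*\|+\|y^*\|\ge2^n$ for every $n$, which is impossible.

So $T_K$ is empty, and in particular not maximal. The last assertion follows from this and [17]. ∎
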